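# A SHARP THRESHOLD FOR THE LAGRANGIAN DUALITY GAP OF GAUSSIAN NONDIFFERENTIABLE MULTIOBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex, linearly constrained programs with $n\to\infty$ variables and a fixed number of objectives. Each objective is the sum of $\rho|x|^2/2$, an independent normalized isotropic Gaussian field, and the support function of a compact convex set. These sets and some feasible point lie within distance $O(\sqrt n)$ of the origin. For $\rho>1$ we find the exact threshold $\rho_*\in[1,2]$ for Lagrangian duality. With probability exponentially close to one, there is no duality gap at any weight above $\rho_*$, and there is a gap of order $n$ at some weight below it. For each fixed weight, the Kuhn-Tucker conditions are sufficient with high probability when $\rho>1$. If all the sets contain the origin, it is enough that $\rho^2n$ exceed the statistical dimension of the cone generated by the feasible set. For polyhedral cones without support function terms, this bound is sharp for the expected number of Kuhn-Tucker points. For the mixed dual of Kim and Bae, weak duality holds with high probability near the solutions above $\rho_*$, and globally above a second explicit bound, which is at most $1+\sqrt2$.

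## 1. INTRODUCTION AND PRELIMINARIES

Duality for nondifferentiable programs has been developed largely with the aim of going beyond convexity. Mond and Schechter [13] treated objectives containing support functions, and Yang, Teo and Yang [18] gave a mixed dual for the multiobjective case. Kim and Bae [10] added linear equality constraints and proved sufficiency, weak duality and strong duality under generalized $(F,\alpha,\rho,d)$-convexity. When the functional $F$ may be chosen freely, hypotheses of this type come close to restating the conclusions, as Martin [11] showed for invexity. They do not tell us which nonconvex programs satisfy the conclusions, or whether such programs are common.

For unconstrained smooth minimization, the question of sufficiency has a precise answer for Gaussian objectives. Fyodorov [8] found the threshold at which the expected number of critical points drops from exponentially large to one. Anisotropic quadratic terms are treated in [5], and empirical risks in [14]. The Hessian at the minimizer is studied in [9] and [17].

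In this paper, we answer the question for Gaussian programs of the form considered in [10], allowing any number of linear constraints and convex sets of any shape. Sufficiency and duality have different thresholds. For example, with sign constraints on all variables and no support function terms, they are $1/\sqrt2$ and $1+1/\sqrt2$, while the Hessian at a typical point is indefinite up to $\rho=2$. To our knowledge, the duality threshold is new even for one smooth objective with equality constraints.

The program is

$$
\text{(MPE)}\qquad \text{Minimize } (\varphi_1(x),\dots,\varphi_p(x))\quad\text{subject to } g(x)\ge0,\ \ l(x)=0,
$$

where $\varphi_i(x)=f_i(x)+s(x|D_i)$ and $s(x|D_i)=\max_{w\in D_i}w^Tx$. The maps $g:\mathbb R^n\to\mathbb R^m$ and $l:\mathbb R^n\to\mathbb R^q$ are affine, the sets $D_i$ are nonempty, compact and convex, and $S$ is the feasible set. These data are deterministic. We take

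$$
f_i(x)=\frac\rho2|x|^2+X_i(x),
$$

where $X_1,\dots,X_p$ are independent copies of a centered Gaussian field $X$ with

$$
\mathbb E\,X(x)X(x')=nB\Big(\frac{|x-x'|^2}{2n}\Big),\qquad B(a)=\int e^{-\omega a}\,\nu(d\omega).
$$

Here $\nu$ is a finite measure with compact support in $(0,\infty)$. We choose the units of length and value so that $B'(0)=-1$ and $B''(0)=1$. The basic example is $B(a)=e^{-a}$.

Throughout, $p$, $\nu$, $R$ and $\varepsilon>0$ are fixed, and $\varepsilon\le\rho\le R$. The ball $\{|x|\le R\sqrt n\}$ meets $S$ and contains every $D_i$. *With high probability* means with probability at least $1-e^{-cn}$ for $n\ge n_0$. The constants $c,C,n_0$ and all $o(n)$ terms depend only on $p,\nu,R,\varepsilon$ and on auxiliary numbers fixed in the proofs. In particular, they do not depend on $m$, $q$, $S$ or $D_i$.

Let $\Lambda=\{\lambda\ge0:\sum\lambda_i=1\}$, and let $|\lambda|$ be the Euclidean norm. Put $f_\lambda=\sum\lambda_if_i$ and $\varphi_\lambda=\sum\lambda_i\varphi_i$. Let $h_\lambda$ equal $\sum\lambda_is(\cdot|D_i)$ on $S$ and $+\infty$ elsewhere. For $w_i\in D_i$, $y\ge0$ and $z\in\mathbb R^q$, the Lagrangian is

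$$
L(u)=f_\lambda(u)+\sum_i\lambda_iw_i^Tu-y^Tg(u)+z^Tl(u).
$$

Note that $L-f_\lambda$ is affine and that $L\le\varphi_\lambda$ on $S$.

**Definition 1.1.** A point $x\in S$ is a *Kuhn-Tucker point with weight $\lambda$* if, for some $(w,y,z)$ as above,
$$\nabla L(x)=0,\qquad y^Tg(x)=0,\qquad w_i^Tx=s(x|D_i)\ \text{ for all } i.$$
Since $S$ is polyhedral, this is equivalent to $-\nabla f_\lambda(x)\in\partial h_\lambda(x)$. The *duality gap* is

$$
\operatorname{gap}(\lambda)=\min_S\varphi_\lambda-\sup_{w,y,z}\ \inf_{u\in\mathbb R^n}L(u)\ \ge0 .
$$

**Definition 1.2.** Let $G$ be a standard Gaussian vector, and let
$$P_\lambda(v)=\operatorname*{argmin}_x\Big\{\frac\rho2|x|^2+h_\lambda(x)-v^Tx\Big\}.$$
Put

$$
\tau(\lambda)=\frac{\rho}{n|\lambda|}\,\mathbb E\,G^TP_\lambda(|\lambda|G)=\frac\rho n\,\mathbb E\,(\operatorname{div}P_\lambda)(|\lambda|G)\in[0,1],
$$

$$
\rho_*=\max_{\lambda\in\Lambda}|\lambda|\big(1+\sqrt{1-\tau(\lambda)}\big),\qquad
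\rho^*=\max_{\lambda\in\Lambda}|\lambda|\big(1+\sqrt{1+\tau(\lambda)}\big).
$$

**Definition 1.3.** If $0\in S$ and $0\in D_i$ for all $i$, let $\pi_S$ be the projection onto the closed cone generated by $S$, and put $\kappa=\mathbb E|\pi_SG|^2/n$. Otherwise put $\kappa=1$.

**Remark 1.1.**

(i) The number $n\tau$ counts the degrees of freedom of a convex problem, in the sense of Stein's formula [15]. It does not depend on $\rho$ when $S$ is a cone. In the first case of Definition 1.3, $n\kappa$ is the statistical dimension of [2]. We always have $\sqrt\kappa\le1\le\rho_*\le2$.

(ii) Our main result consists of Theorems 3.1 and 3.3: for $\rho>\sqrt\kappa$, the duality gap has its threshold exactly at $\rho_*$. For global weak duality in the mixed dual of [10], we prove that $\rho>\rho^*$ suffices, but we do not determine the exact threshold.

We use the following standard results. Let $W_k$ be a symmetric $k\times k$ matrix whose entries on and above the diagonal are independent centered Gaussian variables, of variance $2/n$ on the diagonal and $1/n$ off it. Let $\mu_t$ be the semicircle law on $[-2\sqrt t,2\sqrt t]$.

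**Theorem 1.1.** [1, 6].

(i) *If $Y$ is $K$-Lipschitz, then $\mathbb E\exp(a(Y(G)-\mathbb EY(G)))\le e^{a^2K^2/2}$ for all real $a$.*

(ii) (Borell-TIS) *If $Y$ is a continuous centered Gaussian field on a compact set, with variances at most $K$, then $\mathbb P(\max Y\ge\mathbb E\max Y+a)\le e^{-a^2/2K}$ for $a\ge0$.*

(iii) (Sudakov-Fernique) *If such a field on the sphere $|v|^2=tn$ satisfies $\mathbb E(Y(v)-Y(v'))^2\le K'|v-v'|^2$, then $\mathbb E\max Y\le n\sqrt{K't}$.*

**Theorem 1.2.** [3, 7]. *Let $k\le n$.*

(i) *For $a\ge0$, $W_k$ has an eigenvalue below $-2\sqrt{k/n}-a$ with probability at most $e^{-na^2/4}$.*

(ii) *If $\chi$ is $K$-Lipschitz, then $\operatorname{tr}\chi(W_k)$ is a $\sqrt2K$-Lipschitz function of a standard Gaussian vector. Its mean is $k\int\chi\,d\mu_{k/n}+K\,o(n)$, uniformly in $\chi$ and $k$.*

**Lemma 1.1.** *With high probability, for all $x$ and $j=0,1,2,3$, the operator norms satisfy*
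$$\|\nabla^jX(x)\|\le Cn^{1-j/2}\sqrt{\log(e+|x|/\sqrt n)}.$$
*Almost surely these bounds hold with some finite random $C$.*

*Proof.* For unit vectors $v$, consider the field $(x,v)\mapsto n^{(j-1)/2}(\partial_v^jX)(\sqrt n\,x)$. Its variance is at most $C$, and its $L^2$ increments are at most $C(|x-x'|+|v-v'|)$. By Dudley's entropy bound [1], its expected maximum over $v$ and over $x$ in a unit ball is at most $C\sqrt n$. A ball of radius $k$ is covered by $(3k)^n$ unit balls. Apply Theorem 1.1(ii) on each of them, with deviation a large multiple of $\sqrt{n\log(e+k)}$, and sum over $k\ge1$. ∎

In particular, every $\varphi_\lambda$ attains its minimum on $S$ almost surely. With high probability, all these minimizers lie in a ball $\{|x|\le C_0\sqrt n\}$.

Finally, on an enlarged probability space there is a centered variable $\xi$, jointly Gaussian with $X$, such that
$$\mathbb E\xi^2=1/n,\qquad \mathbb E\,\xi X(v)=B'(|v|^2/2n).$$
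For $B(a)=e^{-\omega a}$, the variable $-\omega X(0)/n$ has this covariance with $X$ and has variance $\omega^2/n$. The general case follows by integrating the joint covariance against $\nu$. Differentiating the covariances gives

$$
\mathbb E[X(v)\mid\xi]=n\xi B'(|v|^2/2n),\qquad H:=\nabla^2X(0)=\xi I+W. \tag{1}
$$

Here $G=-\nabla X(0)$ is standard Gaussian, $W$ has the law of $W_n$, and $G,\xi,W$ are independent.

Thus, for fixed $\rho<2$, the Hessian of $f_i$ at any given point has a positive proportion of negative eigenvalues with high probability. For every $\rho$, ergodicity of $X$ shows that $f_i$ is almost surely nonconvex.

## 2. OPTIMALITY CONDITIONS

In this section, we count the Kuhn-Tucker points with a fixed weight $\lambda$ and describe the field as seen from such a point.

The field $\sum\lambda_iX_i$ has the law of $|\lambda|X$. In the lemmas and proofs of this section we therefore divide the weighted objective by $|\lambda|$, and write $\rho,f,h$ for $\rho/|\lambda|$, $f_\lambda/|\lambda|$, $h_\lambda/|\lambda|$. We call this the *normalized problem*. In it, $f=\rho|x|^2/2+X$ and $\varepsilon\le\rho\le R\sqrt p$.

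Put $P(v)=P_\lambda(|\lambda|v)$. The map $\rho P$ is the 1-Lipschitz gradient of a convex function. Hence $J=\rho\,DP$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$ and $\mathbb E\operatorname{tr}J(G)=n\tau$. The set of Kuhn-Tucker points is
$$\mathcal K=\{x:x=P(-\nabla X(x))\}.$$

Write $J(G)=\sum j_ie_ie_i^T$ in an orthonormal eigenbasis chosen measurably in $G$. Given $(X,\xi)$, let $b_i$ be independent Bernoulli variables with means $j_i$. Put

$$
\Pi=\sum b_ie_ie_i^T,\qquad V=\operatorname{rank}\Pi,\qquad \Delta=\det(I+\rho^{-1}H\Pi).
$$

The variables $V$ and $\xi$ are independent. By (1) and the orthogonal invariance of $W$, the law of $\Delta$ given $V=k$ and $\xi$ is that of $\det(I_k+(W_k+\xi I_k)/\rho)$. The next lemma, a Kac-Rice inequality, reduces the whole nonsmooth part of the problem to the integer $V$.

**Lemma 2.1.** *For every Borel set $A\subset C^\infty(\mathbb R^n)$,*
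$$\mathbb E\,\#\{x\in\mathcal K:X(x+\cdot)\in A\}\le\mathbb E\big[|\Delta|;\,X\in A\big].$$

*Proof.* The map $P$ is a bijection from the zeros of $Z(v)=v+\nabla X(P(v))$ onto $\mathcal K$. The field $Z$ is locally Lipschitz, and each $Z(v)$ has a density bounded by 1.

Almost surely, $Z$ has no zero in a given bounded null set. To see this, cover the set by balls of arbitrarily small total volume. On the event that $Z$ is $K$-Lipschitz on a fixed neighborhood of the set, a zero in a ball of radius $a$ forces $|Z|\le Ka$ at its center. The probability of the latter is at most $K^n$ times the volume of the ball. Sum over the balls, and then let $K\to\infty$. By Rademacher's theorem, $Z$ is therefore almost surely differentiable at all its zeros.

If the derivative at a zero is singular, then $\eta^{-n}\operatorname{vol}\{v\in U:|Z(v)|<\eta\}\to\infty$ as $\eta\to0$, for every open ball $U$ containing that zero. For fixed $U$ this quantity has bounded expectation. By Fatou's lemma, all zeros are almost surely nonsingular. By degree theory, each neighborhood of a zero then has an image containing a neighborhood of $0$.

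Let $\Psi\ge0$ be bounded and continuous, and let $c_\eta$ be the volume of a ball of radius $\eta$. The area formula gives

$$
\sum_{x\in\mathcal K}\Psi(X(x+\cdot))\le\liminf_{\eta\to0}\frac1{c_\eta}\int_{|Z(v)|<\eta}\Psi(X(P(v)+\cdot))\,|\det DZ(v)|\,dv .
$$

By stationarity, the expression under the limit has expectation

$$
\mathbb E\Big[\Psi(X)\frac1{c_\eta}\int_{|v-G|<\eta}|\det(I+\rho^{-1}HJ(v))|\,dv\Big].
$$

By Lebesgue differentiation and dominated convergence, this tends to $\mathbb E[\Psi(X)|\det(I+\rho^{-1}HJ(G))|]$. The determinant is affine in each $j_i$, so it equals $\mathbb E[\Delta\mid X,\xi]$. Fatou's lemma and Jensen's inequality now prove the assertion with $\Psi$ in place of the indicator of $A$. Regularity of finite Borel measures completes the proof. ∎

Put
$$\mathcal I(t,a)=\tfrac12\big(t\log(t/a)-t+a\big).$$
When $h$ is the indicator function of a polyhedral cone, the law of $V$ is given by the conic intrinsic volumes, and part (ii) below is due to McCoy and Tropp [12].

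**Lemma 2.2.**

(i) *For each $\delta>0$, we have $|V/n-\tau|\le\delta$ with high probability.*

(ii) *We have $\tau\le\kappa$. Moreover, $\mathbb P(V\ge tn)\le e^{-n\mathcal I(t,a)}$ whenever $t\ge a>\kappa$.*

*Proof.* Put $x(v)=\rho(P(v)-P(0))$. For $\theta>-1$, the map $T(v)=v+\theta x(v)$ is a bi-Lipschitz bijection of $\mathbb R^n$, and
$$\mathbb E[(1+\theta)^V\mid G]=\det(I+\theta J(G))=\det DT(G).$$

(i) The change of variables $T$ gives
$$\mathbb E\big[(1+\theta)^V\exp(-\theta G^Tx(G)-\theta^2|x(G)|^2/2)\big]=1.$$
We have $|x(v)|\le|v|$ and $\mathbb E\,G^Tx(G)=n\tau$, and $v^Tx(v)$ is $4\sqrt n$-Lipschitz on $\{|v|\le2\sqrt n\}$. Apply Theorem 1.1(i) to $|G|$, and to $v^Tx(v)$ composed with the projection onto this ball. With high probability,
$$|G|\le2\sqrt n\quad\text{and}\quad|G^Tx(G)-n\tau|\le\delta n/2.$$
The integral of $(1+\theta)^V$ over this event is at most $\exp(n(\theta\tau+|\theta|\delta/2+2\theta^2))$. Markov's inequality with small $\theta$ of each sign proves (i).

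(ii) If $\kappa=1$, there is nothing to prove. Otherwise $h\ge0=h(0)$, so $P(0)=0$. For $x=x(v)$ we have $v-x\in\partial h(x/\rho)$, and hence $x^T(v-x)\ge0$. Let $\theta\ge0$ and $u=T(v)$. Since $x$ lies in the cone generated by $S$,
$$(1+\theta)|x|^2\le x^Tu\le|x|\,|\pi_Su|.$$
With $\theta=0$ this gives $x^Tv\le|\pi_Sv|^2$, so $\tau\le\kappa$. In general it gives
$$|u|^2-|v|^2=2\theta x^Tu-\theta^2|x|^2\le2\zeta|\pi_Su|^2,\qquad 2\zeta=1-(1+\theta)^{-2}.$$
Changing variables, we obtain
$$\mathbb E(1+\theta)^V=\mathbb E\exp\big(\tfrac12(|G|^2-|T^{-1}G|^2)\big)\le\mathbb Ee^{\zeta Y},\qquad Y=|\pi_SG|^2 .$$

Let $M(\zeta)=\log\mathbb Ee^{\zeta Y}$. Since $|\nabla Y|^2=4Y$, the Gaussian logarithmic Sobolev inequality [6] gives $\zeta M'-M\le2\zeta^2M'$, that is, $(M/\zeta)'\le2M'$. Integration yields $M(\zeta)\le\zeta n\kappa/(1-2\zeta)$. Therefore
$$\mathbb E(1+\theta)^V\le\exp\big(na((1+\theta)^2-1)/2\big).$$
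Apply Markov's inequality with $(1+\theta)^2=t/a$. ∎

The function $\mathcal I$ is also the growth rate of the determinant found in [8]. The two rates have the same form, and this is what makes the next lemma hold for all $\rho>\sqrt\kappa$.

**Lemma 2.3.** *Suppose that $\rho\ge\sqrt\kappa+\varepsilon$ and $0<\delta\le\varepsilon^2$. Let*
$$\mathcal T=\{|V/n-\tau|\le\delta,\ |\xi-\tau/\rho|\le\delta\}.$$
*Then, for large $n$ and every event $\mathcal A$,*

$$
\mathbb E[|\Delta|;\mathcal A]\le e^{-cn}+e^{o(n)}\sup_{|\xi-\tau/\rho|\le\delta}\mathbb P(\mathcal A\cap\mathcal T\mid\xi)^{1/2}.
$$

*Proof.* Put
$$\Phi(t,\xi)=t\int\log\frac{|\rho+\xi+a|}{\rho}\,\mu_t(da),\qquad \Theta(t,\xi)=\Phi(t,\xi)-\frac{\xi^2}2,$$
with $\Phi(0,\xi)=0$. We first show that, uniformly in $V$ and $\xi$,

$$
\mathbb E[\Delta^2\mid V,\xi]^{1/2}\le\exp\big(n\Phi(V/n,\xi)+o(n)\big). \tag{2}
$$

The function $\chi(a)=\frac12\log((\rho+\xi+a)^2+\eta^2)$ is $1/(2\eta)$-Lipschitz. It exceeds $\log|\rho+\xi+a|$ by a nonnegative function of integral $\pi\eta$. The density of $\mu_t$ is at most $1/(\pi\sqrt t)$, so this replacement increases $\Phi$ by at most $\eta$. Apply Theorems 1.2(ii) and 1.1(i) to $\operatorname{tr}\chi(W_k)$, and let $\eta\to0$ slowly. This proves (2).

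The logarithmic potential of the semicircle law is

$$
\int\log|b+a|\,\mu_t(da)=
\begin{cases}\frac12\log t+\frac{b^2}{4t}-\frac12,&|b|\le2\sqrt t,\\[2pt]
\log\gamma+\frac t{2\gamma^2},&|b|=\gamma+t/\gamma,\ \gamma\ge\sqrt t .\end{cases}
$$

Hence $\Phi$ is $C^1$ in $\xi$, with second derivative at most $1/2$ on each piece. If $t\le\rho^2$, then $\Theta(t,\cdot)$ is stationary at $t/\rho$, with value $0$. If $t\ge\rho^2$, it is stationary at $\rho$, with value $\mathcal I(t,\rho^2)$. Consequently

$$
\Theta(t,\xi)\le\begin{cases}-(\xi-t/\rho)^2/4,&t\le\rho^2,\\ \mathcal I(t,\rho^2)-(\xi-\rho)^2/4,&t\ge\rho^2 .\end{cases} \tag{3}
$$

We integrate (2) against the density $\sqrt{n/2\pi}\,e^{-n\xi^2/2}$ of $\xi$. Let $a=(\rho-\varepsilon/2)^2>\kappa$. For $t\ge\rho^2$,
$$\mathcal I(t,\rho^2)-\mathcal I(t,a)=\tfrac12\big(\rho^2-a-t\log(\rho^2/a)\big)\le-\mathcal I(\rho^2,a)<0 .$$
By Lemma 2.2(ii), the values $V\ge\rho^2n$ contribute at most $e^{-cn}$ to $\mathbb E|\Delta|$.

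Now consider the remaining values of $V$, and put $\delta'=\delta\min(1,\rho/2)$. Those with $|V/n-\tau|>\delta'$ contribute at most $e^{-cn}$, by (3) and Lemma 2.2(i). If $|V/n-\tau|\le\delta'$ and $|\xi-\tau/\rho|>\delta$, then $|\xi-V/(n\rho)|>\delta/2$, and (3) again gives an exponentially small contribution. Thus $\mathbb E[|\Delta|;\mathcal T^c]\le e^{-cn}$.

On $\mathcal T$ we have $V/n\le\rho^2$, so $\Phi\le\xi^2/2$. By (2) and the Cauchy-Schwarz inequality,
$$\mathbb E[|\Delta|;\mathcal A\cap\mathcal T\mid\xi]\le e^{n\xi^2/2+o(n)}\,\mathbb P(\mathcal A\cap\mathcal T\mid\xi)^{1/2}.$$
Integration over $|\xi-\tau/\rho|\le\delta$ finishes the proof. ∎

Lemmas 2.1 and 2.3 have the following immediate consequence.

**Corollary 2.1.** *Under the assumptions of Lemma 2.3, suppose that a Borel property of $X$ holds with high probability conditionally on $\xi$, uniformly for $|\xi-\tau/\rho|\le\delta$. Then, with high probability, $X(x+\cdot)$ has that property for every $x\in\mathcal K$.*

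We state the theorems in the original units.

**Theorem 2.1.** (Kuhn-Tucker Sufficient Optimality Conditions). *Fix $\lambda\in\Lambda$ with $\rho\ge|\lambda|\sqrt\kappa+\varepsilon$, and let $N$ be the number of Kuhn-Tucker points with weight $\lambda$. Then $1\le\mathbb EN\le1+e^{-cn}$ for large $n$. In particular, with high probability there is exactly one such point. It is then the unique minimizer of $\varphi_\lambda$ on $S$, and hence an efficient solution of* (MPE).

*Proof.* The covariance
$$\mathbb EH_{ij}H_{kl}=(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/n$$
is symmetric in all four indices, in every orthonormal basis. In the Wick expansion of a nonempty principal minor of $H$, exchanging the column indices of two paired entries therefore changes only the sign of the term. So every such minor has mean zero. Since $\Pi$ is independent of $H$, we get $\mathbb E\Delta=1$. Lemma 2.1 gives
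$$\mathbb EN\le\mathbb E|\Delta|=1+2\,\mathbb E[|\Delta|;\Delta<0].$$

If $\Delta<0$, the compression of $W$ to the range of $\Pi$ has an eigenvalue below $-(\rho+\xi)$. On $\mathcal T$, for small $\delta$,
$$\rho+\xi-2\sqrt{V/n}\ge(\rho-\sqrt\tau)^2/\rho-\delta-2\sqrt\delta\ge c .$$
Theorem 1.2(i) and Lemma 2.3 give $\mathbb EN\le1+e^{-cn}$. Every minimizer is a Kuhn-Tucker point, so $N\ge1$ and $\mathbb P(N\ge2)\le\mathbb EN-1$. ∎

**Theorem 2.2.** (Sharpness in Expectation). *Let $S$ be any polyhedral cone, and let all $D_i=\{0\}$. If $\rho\le|\lambda|\sqrt\kappa-\varepsilon$, then $\mathbb EN\ge e^{cn}$ for large $n$.*

*Proof.* Here $\rho P=\pi_S$ and $\tau=\kappa$. Up to a null set, $\mathbb R^n$ is a finite union of open cones on which $\pi_S$ is a linear orthogonal projection. Thus $\Pi=J(G)$. The ordinary Kac-Rice formula [4, Theorem 6.2], applied to $Z$ on each cone, gives $\mathbb EN=\mathbb E|\Delta|$.

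In the normalized problem put $\xi_0=2\sqrt\kappa-\rho$ and $b=1-\rho/\sqrt\kappa$. Then
$$\Theta(\kappa,\xi_0)=\kappa\big(-\log(1-b)-b-b^2/2\big)\ge\kappa b^3/3\ge\varepsilon^3/3 .$$

Fix a small $\delta>0$. By Lemma 2.2(i) and Theorem 1.2, with probability tending to one, $V/n$ is close to $\kappa$, the compression of $W$ has no eigenvalue below $-2\sqrt\kappa-\delta$, and its empirical spectral law is close to $\mu_\kappa$. On this event, for $\xi\in[\xi_0+2\delta,\xi_0+3\delta]$, all factors of $\Delta$ are bounded away from zero. Hence $\log\Delta\ge n\Phi(\kappa,\xi)-\delta n$. Integrate over this interval of $\xi$, and use the continuity of $\Theta$. ∎

## 3. DUALITY THEOREMS

In this section, we locate the threshold for the duality gap and apply it to the mixed dual of [10]. For a partition $I_0,I_1,\dots,I_r$ of $\{1,\dots,m\}$, that dual is

$$
\begin{aligned}
\text{(MDE)}\qquad&\text{Maximize }(\psi_1,\dots,\psi_p),\qquad\psi_i=f_i(u)+u^Tw_i-\sum_{j\in I_0}y_jg_j(u)+z^Tl(u),\\
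&\text{subject to }\nabla L(u)=0,\qquad\sum_{j\in I_k}y_jg_j(u)\le0\quad(k=1,\dots,r),\\
&\phantom{\text{subject to }}\lambda\in\Lambda,\quad w_i\in D_i,\quad y\ge0 .
\end{aligned}
$$

The case $r=0$ is the Wolfe dual. We say that a feasible point of (MDE) satisfies *weighted weak duality* if

$$
\lambda^T\psi\le\min_S\varphi_\lambda . \tag{4}
$$

This excludes $\varphi(x)<\psi$ for every $x\in S$. For $p=1$ it is ordinary weak duality.

For $v\ne0$ and $\hat v=v/|v|$, define

$$
\begin{aligned}
Q_\lambda(x,v)&=\frac{2\,[f_\lambda(x+v)-f_\lambda(x)-\nabla f_\lambda(x)^Tv]}{|v|^2}=2\int_0^1(1-a)\,\hat v^T\nabla^2f_\lambda(x+av)\hat v\,da,\\
\widetilde Q_\lambda(x,v)&=\frac{2\,[f_\lambda(x)-f_\lambda(x+v)+\nabla f_\lambda(x+v)^Tv]}{|v|^2}=2\int_0^1a\,\hat v^T\nabla^2f_\lambda(x+av)\hat v\,da .
\end{aligned}
\tag{5}
$$

For the normalized problem we omit the subscript. Both quantities then depend on $x$ only through $X(x+\cdot)$. We estimate them on spheres after conditioning at the center. A related device is used for spin glasses in [16].

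**Lemma 3.1.** *Fix $t,\delta>0$. In the normalized problem, conditionally on any value $\xi\le1$, with high probability*
$$Q(0,v)\ge\rho+\xi-2-\delta\quad\text{and}\quad\widetilde Q(0,v)\ge\rho-|\xi|-2-\delta\qquad\text{for all }|v|^2=tn .$$

*Proof.* Put $b=2(1+B'(t/2))/t$. This is the average of the decreasing function $B''$ over $[0,t/2]$, so $0\le B''(t/2)\le b\le1$. By (1), the conditional means of the fields below are constant on the sphere. Conditioning on $\xi$ therefore leaves their increments on the sphere unchanged. Their conditional variances are at most $Cn$.

First let $Y(v)=X(v)-X(0)-\nabla X(0)^Tv$. Its conditional mean is $n\xi tb/2$. Since $\mathbb EX(v)\nabla X(0)=-B'(t/2)v$,

$$
\mathbb E(Y(v)-Y(v'))^2=2n\Big[B(0)-B\Big(\frac{|v-v'|^2}{2n}\Big)\Big]+(1+2B'(t/2))|v-v'|^2\le tb\,|v-v'|^2 .
$$

Theorem 1.1(ii) and (iii) give $Q(0,v)\ge\rho+\xi b-2\sqrt b-\delta$ on the sphere, with high probability. The first assertion follows because
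$$\xi b-2\sqrt b-(\xi-2)=(1-\sqrt b)\big(2-\xi(1+\sqrt b)\big)\ge0 .$$

Next let $U(v)=X(v)-v^T\nabla X(v)$, so that $\widetilde Q(0,v)=\rho+2(X(0)-U(v))/(tn)$. By (1), the conditional mean of $\widetilde Q(0,v)$ is
$$\rho+\xi(2B''(t/2)-b)\ge\rho-|\xi|.$$
By Theorem 1.1, it remains to prove that

$$
\mathbb E(U(v)-U(v'))^2\le t\,|v-v'|^2 . \tag{6}
$$

Suppose first that $B(a)=e^{-a}$, and put $a=|v-v'|^2/2n\le2t$. Differentiating the covariance gives
$$\mathbb EU(v)U(v')=ne^{-a}(1+a+a^2+t).$$
Thus (6) is equivalent to $e^a-1-a-a^2\le t\big((a-1)e^a+1\big)$. Since $t\ge a/2$, the right side is at least
$$\sum_{j\ge3}\frac{j(j-2)}{2}\,\frac{a^j}{j!}\ \ge\ \sum_{j\ge3}\frac{a^j}{j!},$$
which proves (6) in this case. For $B(a)=e^{-\omega a}$, scaling gives (6) with an extra factor $\omega^2$. Integrate against $\nu$ and use $\int\omega^2d\nu=1$. ∎

**Theorem 3.1.** (Strong Duality). *If $\rho\ge\rho_*+\varepsilon$, then with high probability the following hold for all $\lambda\in\Lambda$ simultaneously.*

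(a) *The function $\varphi_\lambda$ has a unique minimizer $x_\lambda$ on $S$, and*
$$f_\lambda(u)\ge f_\lambda(x_\lambda)+\nabla f_\lambda(x_\lambda)^T(u-x_\lambda)+c|u-x_\lambda|^2\qquad\text{for all }u\in\mathbb R^n. \tag{7}$$

(b) *We have $\operatorname{gap}(\lambda)=0$, and the dual supremum is attained.*

(c) *The weakly efficient solutions of* (MPE) *are exactly the points $x_\lambda$.*

*Proof.* (a) We work on the event of Lemma 1.1 for $X_1,\dots,X_p$, and consider points $|x|\le C_0\sqrt n$. The bounds with $j=0,1$ give a constant $C_1$ such that $Q_\lambda(x,v)\ge\rho/2$ for $|v|\ge C_1\sqrt n$. For $|v|\le C_1\sqrt n$ and fixed $\hat v$, formula (5) and the bounds with $j=2,3$ show that $Q_\lambda(x,v)$ is $C$-Lipschitz in $(\lambda,\ x/\sqrt n,\ |v|/\sqrt n)$. Both statements also hold for $\widetilde Q_\lambda$.

Fix $\lambda$ and put $\bar\rho=\rho/|\lambda|$. Then $\bar\rho\ge1+\sqrt{1-\tau}+\varepsilon$, so
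$$\bar\rho+\frac\tau{\bar\rho}-2=\frac{(\bar\rho-1)^2-(1-\tau)}{\bar\rho}\ge\frac{\varepsilon^2}{\bar\rho},\qquad\frac\tau{\bar\rho}\le\frac1{1+\varepsilon}.$$
Apply Lemma 3.1 and Corollary 2.1, with small $\delta$, to a fine finite net of values of $|v|/\sqrt n$ in $(0,C_1]$. With the preceding paragraph, this gives a constant $\gamma>0$, independent of $\lambda$, such that with high probability every minimizer $x_\lambda$ satisfies $Q_\lambda(x_\lambda,v)\ge\gamma$ for all $v\ne0$. Since $-\nabla f_\lambda(x_\lambda)\in\partial h_\lambda(x_\lambda)$, it follows that

$$
\varphi_\lambda(x)\ge\varphi_\lambda(x_\lambda)+\frac\gamma2|x-x_\lambda|^2\qquad(x\in S). \tag{8}
$$

With high probability this holds at all points of a finite $\eta$-net of $\Lambda$. Let $\lambda'$ be within $\eta$ of a net point $\lambda$, and let $x'$ minimize $\varphi_{\lambda'}$ on $S$. On $\{|x|\le C_0\sqrt n\}$ we have $|\varphi_{\lambda'}-\varphi_\lambda|\le C\eta n$, so (8) gives $|x'-x_\lambda|^2\le C\eta n/\gamma$. The constants $C$ and $\gamma$ do not depend on $\eta$. For small $\eta$, the first paragraph therefore yields $Q_{\lambda'}(x',v)\ge\min(\gamma,\rho)/2$ for all $v\neq0$. This proves (7), and hence uniqueness, for every weight.

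(b) Take Kuhn-Tucker multipliers at $x_\lambda$. Since $L-f_\lambda$ is affine and $\nabla L(x_\lambda)=0$, inequality (7) gives $\inf L=L(x_\lambda)=\varphi_\lambda(x_\lambda)$.

(c) Each $x_\lambda$ is efficient. By uniqueness and boundedness, $x_\lambda$ is continuous in $\lambda$. Let $\bar x$ be weakly efficient, and let $\lambda$ maximize the continuous function
$$M(\lambda)=\varphi_\lambda(x_\lambda)-\varphi_\lambda(\bar x)\le0 .$$
Let $\lambda_a=(1-a)\lambda+ae_i$, where $e_i$ is the $i$-th vertex of $\Lambda$. Then
$$M(\lambda)\ge M(\lambda_a)\ge(1-a)M(\lambda)+a\big(\varphi_i(x_{\lambda_a})-\varphi_i(\bar x)\big).$$
Letting $a\downarrow0$ gives $\varphi_i(x_\lambda)-\varphi_i(\bar x)\le M(\lambda)$ for all $i$. Weak efficiency forces $M(\lambda)=0$, so $\bar x=x_\lambda$. ∎

**Remark 3.1.** Inequality (7) says that $f_\lambda$ is $(F,1,c,d)$-convex at $x_\lambda$, with $F(x,u;v)=v^T(x-u)$ and $d(x,u)=|x-u|$. Thus, above $\rho_*$, hypothesis (b) of [10, Theorem 2.4] holds at every weakly efficient solution with this one explicit functional.

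**Theorem 3.2.** (Weak Duality).

(a) *If $\rho\ge\rho_*+\varepsilon$, then with high probability, for every partition, (4) holds at every feasible point of* (MDE) *with $|u-x_\lambda|\le c\sqrt n$.*

(b) *If $\rho\ge\rho^*+\varepsilon$, then with high probability, for every partition, (4) holds at every feasible point of* (MDE). *In that case every Kuhn-Tucker point is weakly efficient. Moreover, every weakly efficient solution of* (MPE) *extends to a weakly efficient solution of* (MDE) *with the same objective vector.*

*Proof.* At a feasible point of (MDE) we have $\lambda^T\psi\le L(u)$ and $\nabla L(u)=0$. If $u=x_\lambda$, then (4) is immediate. Otherwise
$$\lambda^T\psi\le L(u)=L(x_\lambda)-\tfrac12|u-x_\lambda|^2\,\widetilde Q_\lambda(x_\lambda,u-x_\lambda).$$
Since $L(x_\lambda)\le\varphi_\lambda(x_\lambda)$, it suffices to show that $\widetilde Q_\lambda(x_\lambda,u-x_\lambda)\ge0$.

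(a) By (7), $\nabla^2f_\lambda(x_\lambda)\succeq2cI$. By Lemma 1.1, the Hessian remains positive definite within distance $c'\sqrt n$ of $x_\lambda$. Now use (5).

(b) Here $\bar\rho=\rho/|\lambda|$ satisfies $\bar\rho-\tau/\bar\rho-2\ge\varepsilon^2/\bar\rho$. Repeat the two net arguments in the proof of Theorem 3.1(a), using the second inequality of Lemma 3.1. Inequality (8) is available because $\rho^*\ge\rho_*$. We obtain $\widetilde Q_\lambda(x_\lambda,v)\ge c$ for all $\lambda$ and $v\ne0$, which proves (4).

A Kuhn-Tucker point $x$ with its multipliers is feasible for (MDE) and has $\psi=\varphi(x)$. The remaining assertions follow from (4) and Theorem 3.1(c). ∎

**Theorem 3.3.** (Failure of Duality). *Fix $\lambda\in\Lambda$ with*
$$|\lambda|\sqrt\kappa+\varepsilon\le\rho\le|\lambda|\big(1+\sqrt{1-\tau(\lambda)}\big)-\varepsilon .$$
*Such a weight exists whenever $\sqrt\kappa+\varepsilon\le\rho\le\rho_*-\varepsilon$. With high probability there is exactly one Kuhn-Tucker point $\bar x$ with weight $\lambda$, it is efficient, and the following hold.*

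(a) *We have $\operatorname{gap}(\lambda)\ge cn$.*

(b) *Some feasible point of the Wolfe dual with weight $\lambda$ violates (4).*

(c) *For every partition with $r<cn$, the hypotheses of* [10, Theorem 3.1(b)] *fail at $\bar x$, for every choice of the sublinear functional and the other parameters.*

*Proof.* The first assertion is Theorem 2.1. Put $\bar\rho=\rho/|\lambda|$. Since $\sqrt\kappa\ge\sqrt\tau\ge1-\sqrt{1-\tau}$, the number $\bar\rho$ lies between the two roots $1\pm\sqrt{1-\tau}$ of $a^2-2a+\tau$, at distance at least $\varepsilon$ from each. Hence
$$\bar\rho+\tau/\bar\rho\le2-\varepsilon^2/2 .$$
By Theorems 1.2(ii) and 1.1(i), with high probability $W$ has at least $cn$ eigenvalues below $-2+\varepsilon^2/8$. Apply (1) and Corollary 2.1 with $\delta=\varepsilon^2/8$. With high probability,

$$
\nabla^2f_\lambda(\bar x)\text{ has at least }cn\text{ eigenvalues below }-c. \tag{9}
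$$

(a) Let $v$ be an eigenvector for one of these eigenvalues, with $|v|=\eta\sqrt n$. For small fixed $\eta$, Lemma 1.1 gives
$$\tfrac12\big(f_\lambda(\bar x+v)+f_\lambda(\bar x-v)\big)-f_\lambda(\bar x)\le-c\eta^2n/2+C\eta^3n\le-c'n .$$
The same inequality holds for $L$, whatever the multipliers, because $L-f_\lambda$ is affine. Thus $\inf L\le L(\bar x)-c'n\le\varphi_\lambda(\bar x)-c'n$.

(b) Suppose that (4) holds at all feasible points of the Wolfe dual with weight $\lambda$. Fix $v\in\mathbb R^n$ and put
$$M(t)=\min_x\{f_\lambda(x-tv)+h_\lambda(x)\},\qquad0\le t\le1 .$$
The minimizers $x_t$ are bounded, so $M$ is Lipschitz. Put $u_t=x_t-tv$. At each point of $(0,1)$ where $M$ is differentiable, $M'(t)=-\nabla f_\lambda(u_t)^Tv$.

We have $-\nabla f_\lambda(u_t)\in\partial h_\lambda(x_t)$. Since $g$ and $l$ are affine, the corresponding multipliers make $u_t$ feasible for the Wolfe dual. Its weighted value is
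$$L(u_t)=f_\lambda(u_t)+h_\lambda(x_t)+t\nabla f_\lambda(u_t)^Tv=M(t)-tM'(t).$$
By (4), this is at most $M(0)$ for almost every $t$. Therefore $(M(t)-M(0))/t$ is nondecreasing.

Moreover, $M(t)-M(0)\ge f_\lambda(x_t-tv)-f_\lambda(x_t)$, and $x_t\to\bar x$ as $t\downarrow0$ by uniqueness. Hence
$$f_\lambda(\bar x-v)-f_\lambda(\bar x)\ge M(1)-M(0)\ge-\nabla f_\lambda(\bar x)^Tv .$$
As $v$ is arbitrary, this contradicts (9).

(c) Take any Kuhn-Tucker multipliers at $\bar x$. Put $g^k=\sum_{j\in I_k}y_jg_j$ and $L_0=L+\sum_{k\ge1}g^k$. The hypotheses in question provide constants with $\beta_0+\dots+\beta_r\ge0$ such that, for all $x\in\mathbb R^n$ and $k\ge1$,

$$
\begin{aligned}
g^k(x)\ge g^k(\bar x)\ &\Longrightarrow\ F(x,\bar x;-\alpha\nabla g^k(\bar x))\le-\beta_kd^2,\\
F(x,\bar x;\alpha\nabla L_0(\bar x))\ge-\beta_0d^2\ &\Longrightarrow\ L_0(x)\ge L_0(\bar x),
\end{aligned}
$$

where $\alpha=\alpha(x,\bar x)$ and $d=d(x,\bar x)$. Since $\nabla L(\bar x)=0$ and $F$ is sublinear, these implications show that $\bar x$ minimizes $L_0$ on the affine space $\{x:g^k(x)=g^k(\bar x),\ k=1,\dots,r\}$. Thus $\nabla^2f_\lambda(\bar x)$ has at most $r$ negative eigenvalues, which contradicts (9). ∎

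## 4. SPECIAL CASES

We evaluate the thresholds in five cases. In each of them $S$ is a cone, so $\tau$ does not depend on $\rho$.

(1) *Linear equalities.* Let $S$ be a subspace of codimension $q$, and let $D_i=\{0\}$. Then $\tau=\kappa=1-q/n$, so
$$\sqrt\kappa=\sqrt{1-q/n},\qquad\rho_*=1+\sqrt{q/n}.$$
The first number is the threshold of [8] in dimension $n-q$. Adding equality constraints lowers the threshold for sufficiency and raises the threshold for duality.

(2) *Polyhedral cones.* For any polyhedral cone $S$ and $D_i=\{0\}$, the two thresholds are $\sqrt\kappa$ and $1+\sqrt{1-\kappa}$. They depend on the constraints only through the statistical dimension. For $S=\mathbb R^n_+$ we have $\kappa=1/2$.

(3) *Square root terms.* Let $S=\mathbb R^n$ and $s(x|D_i)=a\sqrt n\,(x^Tx)^{1/2}$. Then $\rho P_\lambda(v)=(1-a\sqrt n/|v|)_+v$, so $\tau(\lambda)\to(1-a/|\lambda|)_+$ and
$$\rho_*\to1+\sqrt{\min(a,1)} .$$

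(4) *Absolute value terms.* Let $S=\mathbb R^n$ and $D_i=[-a,a]^n$. Then $\tau(\lambda)=\mathbb P(|\lambda||G_1|>a)$, and
$$\rho_*=1+\sqrt{\mathbb P(|G_1|\le a)} .$$

(5) *Interaction of objectives.* Let $p=2$, let $n$ be even, and let $S=\mathbb R^n$. Take
$$D_1=[-a,a]^{n/2}\times\{0\},\qquad D_2=\{0\}\times[-a,a]^{n/2}.$$
Each objective alone has threshold at most $1+1/\sqrt2$. For $\lambda=(1-a^{-1/2},a^{-1/2})$, we have $|\lambda|\to1$ and $\tau(\lambda)\to0$ as $a\to\infty$, so $\rho_*\to2$. Hence, for $1+1/\sqrt2<\rho<2$ and large fixed $a$, with high probability neither single-objective program has a duality gap, while the bi-objective program has a gap of order $n$ at an interior weight.
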